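# The Minimax Risk of Ranking from Salient Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the salient feature preference model of Bower and Balzano, items are ranked by a linear function of $d$ features, but each pair is compared on only the $t$ features in which it differs most. Their guarantee for learning the ranking grows exponentially with the strength of the preferences. For Gaussian features and $t=d$, this dependence is known to be removable. We show that salience makes it necessary, and we compute its cost. Suppose that $n$ Gaussian items receive $m$ comparisons and that $N=\min\{m,\binom n2\}$ is superpolynomial in $d$. Then the minimax fraction of misordered pairs is
$$\frac1{2\pi}\arctan\sqrt{\frac{\Lambda}{\log N}}+o(1),$$
where $\Lambda=d\log t/t$ for $1\ll t\ll\sqrt d$ and $\Lambda=d/(2t)$ for $t\gg\sqrt d$. Polynomially many comparisons suffice for all judgment vectors if and only if $t=\Omega(d/\log d)$. For $t\ge3$, the whole difficulty comes from one number: the weight of the most important feature relative to the rest.

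## 1 Introduction

Rankings are often learned from pairwise comparisons, although a person who compares two items may attend to only a few of their attributes. Bower and Balzano (2020) formalized this in the *salient feature preference model*. A judgment vector $w^*\in\mathbb R^d$ ranks items by the utilities $\langle w^*,U_i\rangle$. Under their top-$t$ selection function, a comparison follows the Bradley–Terry–Luce (BTL) model restricted to the $t$ coordinates where the two items are farthest apart. Their Corollary 1.3 recovers the ranking from a number of comparisons proportional to $e^{2b^*}$, where $b^*$ is the largest absolute log-odds of a comparison.

One might expect this factor to be an artifact. A ranking depends only on the direction of $w^*$, and a large $b^*$ means more decisive answers. Indeed, for independent Gaussian pairs and $t=d$, $O(d/\epsilon^2)$ comparisons give error $\epsilon$ whenever $\|w^*\|\ge1$.

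The following example shows what changes for smaller $t$. Let $v=(0,1,\dots,1)/\sqrt{d-1}$, and consider two decisive respondents whose judgment vectors are the same large multiple of $e_1+v$ and of $3e_1+v$. On Gaussian items their rankings disagree on about 15% of all pairs. When feature 1 is not selected, they behave identically. When it is selected, the other $t-1$ selected features are almost always too light to outweigh it, so both respondents follow feature 1. The minor features matter collectively, but no comparison displays enough of them to reveal how much.

We turn this example into a sharp theory with three parts. First, we show that for $t\ge3$ one dominant feature is the only obstruction to learning the direction of $w^*$ from superpolynomially many samples. Second, we determine the asymptotic minimax risk, constants included. Its scale changes at $t\approx\sqrt d$, and the sample complexity becomes polynomial at $t\approx d/\log d$. Third, we show that $e^{2b^*}$ cannot be replaced by a subexponential function of $b^*$, even when pairs are chosen adaptively. All results use independent Gaussian features, as in the synthetic experiments of Bower and Balzano, and a selection function known to the learner.

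### 1.1 Related Work

**The BTL model with features.** Shah et al. (2016) prove minimax bounds for BTL scores, and Li and Xu (2026) do so for parametric utilities. Both work on bounded parameter sets. For Gaussian covariates, the direction of a logistic regression vector can be estimated without an upper bound on its norm (Plan et al., 2017; Kuchelmeister and van de Geer, 2023; Hsu and Mazumdar, 2024). Hsu and Mazumdar show that the sample complexity falls as the norm grows. Kadıoğlu et al. (2021) treat Gaussian items that appear in several comparisons. These Gaussian results correspond to $t=d$. Hazan et al. (2014) find an exponential dependence on the norm in a different problem, fast rates for excess logistic loss on specially constructed distributions.

**Context and limited attention.** Tomlinson and Benson (2021) characterize identifiability in another model of feature context effects. Xing (2026) proves non-identification and sample lower bounds when attention multiplies the utility gap by a scalar, so that poorly attended comparisons resemble coin flips. Flanigan and Si (2026) give non-identification results for respondents with several priorities. Our hard instances are identifiable, and their comparisons are nearly noiseless.

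The closest mechanism that we know of is in one-bit compressed sensing. Ai et al. (2014) discuss how non-Gaussian measurements can fail to distinguish very sparse signals, and they prove recovery up to an error that depends on the largest coordinate. Weights that cannot be outvoted are called noncompensatory in decision research (Martignon and Hoffrage, 2002). Here we determine how long a weight that is compensatory in the ranking appears noncompensatory in the data. We are not aware of an earlier lower bound for ranking under top-$t$ selection. Our upper bound borrows the rotational symmetry argument behind linear estimators (Plan et al., 2017) and the splitting of a weight vector into a geometrically decaying head and a tail (Servedio, 2007).

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\bar x=x/\|x\|$, and $\bar0=0$. We write $x_J$ for $x$ with the coordinates outside $J$ set to zero, also viewed as a vector in $\mathbb R^J$, and $x_{-i}$ for $x_{[d]\setminus\{i\}}$. The map $H_s$ keeps the $s$ coordinates of largest magnitude and zeroes the others. Let $\sigma(z)=1/(1+e^{-z})$, $X\sim\mathcal N(0,I_d)$, and $G\sim\mathcal N(0,1)$. Define $\theta(q)$ by $\mathbb P(|G|>\theta(q))=q$. We use $\mathbb P(|G|>z)\le e^{-z^2/2}$, and $\theta(q)^2\sim2\log(1/q)$ as $q\to0$. The letters $c,C$ denote positive absolute constants unless stated otherwise. Limits are taken as $d\to\infty$, with $t,n,m$ depending on $d$.

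## 2 Model and Algorithm

**Salient feature preference model.** The known features $U_1,\dots,U_n$ are independent $\mathcal N(0,I_d/2)$ vectors, so each difference $U_i-U_j$ is distributed as $X$. Any other variance can be absorbed into $w^*$. The top-$t$ selection function picks the $t$ largest coordinates of $U_i-U_j$ in magnitude. Thus item $i$ beats item $j$ with probability $p_{w^*}(U_i-U_j)$, where
$$p_w(x)=\sigma(\langle w,H_tx\rangle).$$
We observe independent outcomes on $m$ pairs drawn uniformly with replacement. Let
$$b^*=\max_{i<j}|\langle w^*,H_t(U_i-U_j)\rangle|,\qquad N=\min\Big\{m,\binom n2\Big\},\qquad L=\log N.$$

**Risk.** Let $\gamma_w$ be the ranking by $\langle w,U_i\rangle$, and let $K$ be the Kendall tau distance divided by $\binom n2$. By rotational symmetry,
$$\mathbb E\,K(\gamma_w,\gamma_{w'})=\angle(w,w')/\pi. \tag{1}$$
To exclude vanishing signals we take $w^*\in\mathcal W=\{w:\|w\|\ge1\}$. The minimax risk is
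$$R=\inf_{\hat\gamma}\sup_{w^*\in\mathcal W}\mathbb E\,K(\gamma_{w^*},\hat\gamma).$$
The infimum is over all randomized rules that output a ranking of the $n$ items, linear or not. A uniformly random ranking has risk $1/2$.

**Algorithm: the center of a confidence set.** Put $\Delta(w,w')=\mathbb E\,(p_w(X)-p_{w'}(X))^2$. We first compute a maximum likelihood estimate $\tilde w$ over a finite net of $\mathcal W$ and form
$$\mathcal C=\{w\in\mathcal W:\Delta(w,\tilde w)\le\delta/4\}.$$
Lemma 7 specifies $\tilde w$ and $\delta=N^{-1+o(1)}$. We then rank by the center $\hat w$ of a smallest spherical cap containing the directions of $\mathcal C$. We make no claim of computational efficiency.

## 3 Theory

Our asymptotic results assume that $N$ is superpolynomial:
$$L/\log d\to\infty. \tag{2}$$
We begin by describing what the data leave undetermined. Let $\Gamma=(L/\log d)^{1/4}$, and say that $w$ is *peaked at $i$* if $|w_i|>\Gamma|w_j|$ for all $j\ne i$. There are two regimes, each with its own scale $\Lambda$.

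| Regime | Condition | $\Lambda$ |
|---|---|---|
| I | $t\to\infty$ and $t/\sqrt d\to0$ | $d\log t/t$ |
| II | $t/\sqrt d\to\infty$ | $d/(2t)$ |

**Proposition 1 (Finite sample identifiability).** *Assume (2) and $t\ge3$. Let $\mathcal C\subset\mathcal W$ be nonempty, with $\Delta(w,w')\le\delta=N^{-1+o(1)}$ for all $w,w'\in\mathcal C$. The following hold uniformly in $\mathcal C$.*

*(a) If some member is not peaked, then all members are within angle $o(1)$ of it.*

*(b) Otherwise all members are peaked at the same $i$, with the same sign $\pm$. If also $t\le d/2$, their directions lie within $o(1)$ of a single quarter of a great circle starting at $\pm e_i$.*

*(c) In regime I or II, fix $a>0$ with $a^2<\liminf L/\Lambda$. If some member $w$ is peaked at $i$ and $|w_i|\le a\|w_{-i}\|$, then all members are within angle $o(1)$ of it.*

The proof is in Section 5 of the Supplement. The uncertainty about the direction is therefore confined to an arc. The example in the introduction realizes the longest possible arc, which gives our main result.

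**Theorem 1 (Minimax risk).** *Assume (2).*

*(a) In regimes I and II,*
$$R=\frac1{2\pi}\arctan\sqrt{\frac\Lambda{\log N}}+o(1).$$

*(b) If $t\ge3$ and $t\log N=o(d)$, then $R\to1/4$.*

*(c) If $t\le2$ and $\log N=d^{o(1)}$, then $R\to1/2$.*

Section 6 contains the proof. The two values of $\Lambda$ reflect two ways of outvoting a dominant feature. In regime II it is enough that the signs of the other selected features align unusually well. In regime I even perfect alignment is too weak, and their magnitudes must also be unusually large.

The jump between $t=2$ and $t=3$ has a different cause. With three selected features, two heavy ones can nearly cancel and let a light one decide, which reveals their relative scale. With two, many scales can stay hidden at once, and no method beats guessing in the worst case.

The next bound has no asymptotic assumptions. It and the remaining results are proved in Section 7.

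**Proposition 2 (Finite sample lower bound).** *For all $d\ge3$, $t\in[d]$, $n\ge2$ and $m\ge1$,*
$$R\ge\frac14-C\sqrt{\frac{t\log(dN)}d}.$$
*If the pairs are chosen adaptively with knowledge of $U$, the same bound holds with $\binom n2$ in place of $N$.*

Thus, if $\log(dn)=o(d/t)$, no fixed number of comparisons brings the worst-case risk below $1/4-o(1)$. Now let $m_\epsilon$ be the least $m$ for which $R\le\epsilon$ for some $n\ge2$.

**Corollary 1.1 (Sample complexity).** *Fix $\epsilon\in(0,1/4)$. In regime I, and in regime II with $t=o(d/\log d)$,*
$$m_\epsilon=\exp\big((1+o(1))\,\Lambda\cot^2(2\pi\epsilon)\big).$$
*For an arbitrary sequence $t$, we have $m_\epsilon=d^{O(1)}$ if and only if $t=\Omega(d/\log d)$.*

Finally, we return to $b^*$, with only polynomially many items.

**Proposition 3 (Exponential dependence on $b^*$).** *Fix $\epsilon\in(0,1/4)$, $\alpha\in(0,1)$ and $\beta\ge1$. There is $c=c(\epsilon,\alpha,\beta)>0$ with the following property. For large $d$, $t\le d^{1-\alpha}$, $2\le n\le d^\beta$ and $b\ge\log d$, there are two vectors in $\mathcal W$ such that:*

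- *with probability at least $1-1/d$, both have $b^*\le b$, and they favor the same item in every pairwise comparison;*
- *every procedure that makes at most $e^{cb}$ comparisons, adaptively or not, has risk greater than $\epsilon$ at one of them.*

This is not a failure of identifiability. The vector $H_tX$ leaves any fixed proper subspace with probability at least $t/d$. So for $n\ge d^3$ the selected differences span $\mathbb R^d$ with probability $1-O(1/d)$, which is the criterion of Bower and Balzano.

Their estimator also knows $b^*$ exactly, but this does not remove the exponential. Given features $U$ on which the two vectors favor the same items, rescale each vector to have $b^*=b$. Every pair of outcome probabilities then differs by at most $e^{-c(U)b}$ for some $c(U)>0$, while the rankings are unchanged. No other factor in their Corollary 1.3 grows under this rescaling. Hence $e^{2b^*}$ cannot be improved to $e^{o(b^*)}$.

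## 4 Conclusion

Under top-$t$ selection, decisive respondents can make a ranking exponentially hard to learn, and for Gaussian features we have found the exponent. We have not determined its constant for $t\asymp\sqrt d$ or for bounded $t$, nor the degree of the polynomial when $t=\Omega(d/\log d)$. Since the hidden information is a single number when $t\ge3$, it would be interesting to know how few full-feature judgments are needed to supply it.

# Supplement

## 5 Proof of Proposition 1

Take $d$ large and put $M=3\sqrt{\log d}$. Then $\mathbb P(\|X\|_\infty>M)\le d^{-7/2}$, $\Gamma\to\infty$, and $\Gamma^2M^2=o(L)$. We set $\operatorname{sgn}0=1$. Selection depends only on the magnitudes of the coordinates of $X$. Given these magnitudes, the signs are independent and uniform.

For $J\subset[d]$ with $1\le|J|\le3$, let $s=t-|J|$ and $Z=Z(w)=\langle w_{J^c},H_sX_{J^c}\rangle$. Let $T$ be the $(s+1)$-th largest magnitude in $X_{J^c}$, or $0$ if $t=d$. Then
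$$\min_{j\in J}|X_j|>T\quad\Longrightarrow\quad\langle w,H_tX\rangle=\langle w_J,X_J\rangle+Z(w). \tag{3}$$

### 5.1 Learning from close comparisons

**Lemma 1.** *Let $w_J\ne0$, and let $E$ be an event determined by $X_{J^c}$. Suppose that on $E$ there is $z\in\mathbb R^J$, depending on $X_{J^c}$, with $\langle w_J,z\rangle+Z(w)=0$ and $T+1\le|z_j|\le B$ for all $j\in J$. Then for every $w'$,*
$$\Delta(w,w')\ge c\,\mathbb P(E)\,e^{-6B^2}\min\{1,\|w_J\|\}^2\,\big\|\overline{w_J}-\overline{w'_J}\big\|^2.$$

*Proof.* Fix $X_{J^c}$ in $E$, and write $X_J=z+y$ with $y$ in the open unit ball of $\mathbb R^J$. On this ball the density of $X_J$ is at least $ce^{-6B^2}$. By (3), the two outcome probabilities are $f(y)=\sigma(\langle w_J,y\rangle)$ and $f'(y)=\sigma(\langle w'_J,y\rangle+b')$ for some $b'$.

By rotational symmetry, the integrals over the ball satisfy
$$\int yf(y)\,dy=\alpha\,\overline{w_J},\qquad\int yf'(y)\,dy=\alpha'\,\overline{w'_J}.$$
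We may take $\alpha'>0$ because $\sigma$ is strictly increasing. Also
$$\alpha=\tfrac12\int y_1\tanh(\|w_J\|y_1/2)\,dy\ge c\min\{1,\|w_J\|\}.$$
Since $\|x\|\,\|\bar x-\bar x'\|\le2\|x-x'\|$ for all vectors $x,x'$,
$$\alpha\big\|\overline{w_J}-\overline{w'_J}\big\|\le2\int|f-f'|\le C\Big(\int|f-f'|^2\Big)^{1/2}.$$
Square this, apply the density bound, and integrate over $E$. ∎

**Lemma 2.** *Let $Y$ be a sum of $k<d$ fixed numbers of magnitude at most $h$, with independent uniform signs. For $y\ge0$,*
$$\mathbb P(y\le Y\le y+2h)\ge\mathbb P(Y\ge y)/d.$$
*In particular, $\mathbb P(0\le Y\le2h)\ge1/(2d)$.*

*Proof.* Suppose $Y\ge y$, and flip the signs one after another. The sum moves from $Y$ to $-Y\le y$ in steps of size at most $2h$, so it visits $[y,y+2h]$. Each of the $k+1$ maps that flip an initial segment preserves the law. A union bound finishes the proof. ∎

**Lemma 3.** *Let $I\subset[d]$, and let $i\in I$ satisfy $|w_i|=\|w_I\|_\infty>0$. Suppose $I$ is covered by subsets $J\subset I$ with $i\in J$, $|J|\le3$ and $\|\overline{w_J}-\overline{w'_J}\|\le1/d$. Then $\|\overline{w_I}-\overline{w'_I}\|\le C/\sqrt d$.*

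*Proof.* Coordinate $i$ of each $\overline{w_J}$ has magnitude at least $1/\sqrt3$. Hence $w'_i\ne0$ and $\big|w_l/|w_i|-w'_l/|w'_i|\big|\le C/d$ for every $l\in I$. Sum the squares and normalize. ∎

**Lemma 4.** *Let $w,w'\in\mathcal C$ and $I=[d]\setminus D$. Assume either that $D=\emptyset$, or that $|D|\le\log_2d$ and $t\le d/2$. Suppose the two largest magnitudes $|w_i|\ge|w_k|$ in $w_I$ satisfy $1/d\le|w_i|\le\Gamma|w_k|$. Then $\|\overline{w_I}-\overline{w'_I}\|\le C/\sqrt d$.*

*Proof.* Fix $l\in I\setminus\{i,k\}$ and let $J=\{i,k,l\}$. The top $s$ coordinates of $X_{J^c}$ avoid $D$ with probability
$$\prod_{j=0}^{|D|-1}\frac{d-t-j}{d-3-j}\ge3^{-|D|}\ge d^{-2}.$$
So with probability at least $d^{-2}/2$ they avoid $D$ and $\|X_{J^c}\|_\infty\le M$. This event depends only on magnitudes, and on it every term of $Z$ has magnitude at most $M|w_i|$. By Lemma 2, its intersection $E$ with $\{0\le Z\le2M|w_i|\}$ has probability at least $d^{-3}/4$.

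On $E$, choose
$$z_i=2M\operatorname{sgn}w_i,\qquad z_l=2M\operatorname{sgn}w_l,\qquad z_k=-(w_iz_i+w_lz_l+Z)/w_k.$$
All three magnitudes lie in $[2M,6\Gamma M]$, and $T+1\le2M$. Lemma 1 gives
$$\big\|\overline{w_J}-\overline{w'_J}\big\|^2\le C\delta d^5e^{216\Gamma^2M^2}=e^{-(1-o(1))L}\le d^{-2}.$$
Now apply Lemma 3. ∎

### 5.2 The three parts of the proposition

**Part (a).** Apply Lemma 4 with $D=\emptyset$, noting that $\|w\|_\infty\ge d^{-1/2}$.

**Part (b): the peaks agree.** Suppose $w,w'\in\mathcal C$ are peaked at $i,i'$, and that either $i\ne i'$ or the peaks have opposite signs. Let $J=\{i,i'\}$. The event
$$X_i\operatorname{sgn}w_i\in[2M,3M],\qquad X_{i'}\operatorname{sgn}w'_{i'}\in[-3M,-2M],\qquad\|X_{J^c}\|_\infty\le M$$
has probability at least $d^{-C}$. When $i=i'$, its first two conditions coincide. On this event (3) applies, $\langle w'_J,X_J\rangle\le0$, and $h:=\langle w_J,X_J\rangle\ge M|w_i|\ge d^{-1/2}$.

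Condition on $X_J$ and on the magnitudes of $X_{J^c}$. For symmetric $Z$ and real $y$,
$$\mathbb E\,\sigma(y+Z)-\tfrac12=\tfrac12\,\mathbb E[\sigma(Z+y)-\sigma(Z-y)].$$
Hence the conditional mean of $p_{w'}(X)$ is at most $1/2$. The terms of $Z(w)$ have magnitude at most $h/2$, so Lemma 2 gives $\mathbb P(0\le Z(w)\le h)\ge1/(2d)$. The conditional mean of $p_w(X)$ therefore exceeds $1/2$ by at least $(\sigma(h)-1/2)/(4d)\ge cd^{-3/2}$. Jensen's inequality yields $\Delta(w,w')\ge d^{-C}>\delta$, a contradiction.

**Part (b): the arc.** Without loss of generality the common peak is $+e_1$. Let $t\le d/2$ and $\xi=(1/\Gamma+1/\sqrt d)^{1/2}=o(1)$. We claim that the directions $u,u'$ of any two members satisfy
$$\|u_{-1}\|,\|u'_{-1}\|\ge\xi\quad\Longrightarrow\quad\big\|\overline{u_{-1}}-\overline{u'_{-1}}\big\|=O(\xi). \tag{4}$$
This suffices, because every direction with $\|u_{-1}\|<\xi$ is within $O(\xi)$ of $e_1$.

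Sort the magnitudes of $u$ in decreasing order and append a zero. Let $D$ index the longest initial segment in which each magnitude is more than twice its successor in the list. Then $1\in D$, and every subvector of $u_D$ has Euclidean norm at most twice its largest magnitude. In particular $\|u_{D\setminus\{1\}}\|\le2/\Gamma$, so $\|u_{D^c}\|\ge\xi/2$. It follows that
$$2^{-|D|}\ge\|u_{D^c}\|_\infty\ge\xi/(2\sqrt d)\ge1/d.$$
By the maximality of $D$, the two largest magnitudes in $u_{D^c}$ are within a factor of 2. Lemma 4 now gives
$$\big\|\overline{u_{D^c}}-\overline{u'_{D^c}}\big\|\le C/\sqrt d. \tag{5}$$
Thus $u_{D^c}=\mu u'_{D^c}+x$ for some $\mu>0$ and $\|x\|\le C/\sqrt d$.

Define $D'$ from $u'$ in the same way. Then
$$\|u_{D'\setminus D}\|\le2\|\mu u'_{D'\setminus D}\|_\infty+\|x\|\le2\|u_{D'\setminus D}\|_\infty+3\|x\|=O(\xi^2).$$
By symmetry $\|u'_{D\setminus D'}\|=O(\xi^2)$. Since $\|u'_{D'\setminus\{1\}}\|\le2/\Gamma$, we obtain $\|u'_{D\setminus\{1\}}\|=O(\xi^2)$. So $u_{-1}$ and $u'_{-1}$ are within $O(\xi^2)$ of $u_{D^c}$ and $u'_{D^c}$ respectively, and (5) implies (4).

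**Part (c).** Fix $a'>a$ with $a'^2<\liminf L/\Lambda$. For $l\ne i$, let $J=\{i,l\}$. Since $\|w_{-i}\|_\infty\le(a/\Gamma)\|w_{-i}\|$, for large $d$ we have
$$|w_i|\le a'\|w_{J^c}\|,\qquad\|\overline{w_{J^c}}\|_\infty\le2a/\Gamma.$$
Apply Lemma 5 below to $\overline{w_{J^c}}$ and $a'$. With probability at least $e^{-(1-\eta)L}$, we have $Z\ge|w_i|(T+1)$ and $\|X_{J^c}\|_\infty\le M_1$. By Lemma 2, applied conditionally on the magnitudes, the event
$$E=\{T+1\le Z/|w_i|\le T+1+2M_1,\ \ \|X_{J^c}\|_\infty\le M_1\}$$
has probability at least $e^{-(1-\eta)L}/d$.

On $E$ take $z_l=(T+1)\operatorname{sgn}w_l$ and $z_i=-(w_lz_l+Z)/w_i$. Both magnitudes lie in $[T+1,6M_1]$. For every $w'\in\mathcal C$, Lemma 1 gives
$$\big\|\overline{w_J}-\overline{w'_J}\big\|^2\le C\delta d^2e^{(1-\eta)L+216M_1^2}=e^{-(\eta-o(1))L}\le d^{-2}.$$
Lemma 3 with $I=[d]$ completes the proof. ∎

### 5.3 The probability of outvoting a dominant feature

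**Lemma 5.** *Assume (2) and regime I or II. Fix $a>0$ with $a^2<\liminf L/\Lambda$, and a sequence $\xi_d\to0$. Let $s=t-2$ and $Y\sim\mathcal N(0,I_{d-2})$, and let $T$ be the $(s+1)$-th largest magnitude in $Y$, or $0$ if there is none. There are a constant $\eta>0$ and a sequence $M_1\ge1$ with $M_1^2=o(L)$ such that, for large $d$, every unit vector $v$ with $\|v\|_\infty\le\xi_d$ satisfies*
$$\mathbb P\big(\langle v,H_sY\rangle\ge a(T+1),\ \|Y\|_\infty\le M_1\big)\ge e^{-(1-\eta)L}.$$

*Proof.* By symmetry, assume that all $v_j\ge0$.

*Regime I.* Let $S$ index the $s$ largest entries of $v$, and let $\tau$ be the smallest of these entries. Splitting $v$ at height $\tau$ and using $s\le\sqrt d$ gives
$$1=\|v\|\le\tau\sqrt d+(\|v_S\|_1-s\tau)\le\frac{\sqrt d}s\|v_S\|_1.$$
Put $\theta=\sqrt{2\log t}$, $y=a(\theta+1)\sqrt d/s$ and $M_1=y+1$. Then $y/\theta\to\infty$ and $M_1^2=O(\Lambda/t)=o(L)$.

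Suppose that $Y_j\in[y,y+1]$ for $j\in S$ and that $|Y_j|\le\theta$ otherwise. Then $S$ is selected, $T\le\theta$, and $\langle v,H_sY\rangle\ge a(\theta+1)$. This happens with probability at least
$$\big((2\pi)^{-1/2}e^{-(y+1)^2/2}\big)^s(1-1/t)^d=e^{-(a^2+o(1))\Lambda},$$
which proves the claim.

*Regime II.* Choose constants $a_1>a$ and $\beta\in(0,1)$ with $a_1^2/\beta<\liminf L/\Lambda$. Put $q=\min\{\beta t/d,1/\log d\}$, $\theta=\theta(q)$ and $M_1=M$. Then $\theta\to\infty$, $\theta<M$ and $1/q=o(t)$. Define $\mu_j,\lambda_j,\nu_j$ by
$$\mu_j=a_1v_j=q\sinh\lambda_j,\qquad\nu_j=q(\cosh\lambda_j-1)=\sqrt{q^2+\mu_j^2}-q.$$
Then $q\lambda_j^2/2\le\nu_j\le\min\{\mu_j,\mu_j^2/(2q)\}$ and $\max_j\mu_j=o(1)$.

Define a product measure $Q$ by multiplying the density of $Y_j$ by $e^{\lambda_j}$ above $\theta$, by $e^{-\lambda_j}$ below $-\theta$, and by $1-\nu_j/(1-q)$ in between. Each factor is a probability measure. Using $\log(1-x)\le-x$,
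$$\mathrm{KL}(Q\|\mathbb P)\le\sum_j\Big(\mu_j\lambda_j-\nu_j+\frac{\nu_j^2}{1-q}\Big)\le\sum_j\Big(\frac{\mu_j^2}{2q}+2\mu_j^2\Big)=\frac{a_1^2}{2q}+2a_1^2.$$

Let $S=\{j:|Y_j|>\theta\}$ and $V=\sum_{j\in S}v_jY_j$. Under $Q$ we have the following estimates.

- The size $|S|$ is a sum of independent indicators with mean at most $dq+a_1^2/(2q)\le(\beta+o(1))t$.
- The mean of $V$ is at least $\theta\sum_jv_j\mu_j=a_1\theta$. Since $\mathbb E[G^2\mid G>\theta]\le\theta^2+2$, its variance is at most $(\theta^2+2)\sum_jv_j^2(q+\nu_j)=o(\theta^2)$.
- Since $\cosh\lambda_j\le1/q\le d$, we have $Q(\|Y\|_\infty>M)\le d^{-5/2}$.

By Chebyshev's inequality, the event $F=\{|S|\le s,\ V\ge a(\theta+1),\ \|Y\|_\infty\le M\}$ has $Q(F)\to1$, uniformly in $v$. Data processing gives $Q(F)\log(1/\mathbb P(F))\le\mathrm{KL}(Q\|\mathbb P)+\log2$. Hence, for some constant $\eta>0$,
$$\log(1/\mathbb P(F))\le(1+o(1))\,a_1^2\Lambda/\beta+O(\log d)\le(1-2\eta)L.$$

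On $F$ all of $S$ is selected and $T\le\theta$. Negating the coordinates outside $S$ preserves both $\mathbb P$ and $F$, and it negates $\langle v,H_sY\rangle-V$. So this difference is nonnegative on at least half of $F$. ∎

## 6 Proof of Theorem 1

For part (a), pass to a subsequence on which $L/\Lambda\to\kappa^2$, with $\kappa\in[0,\infty]$. We must show that $R\to\operatorname{arccot}(\kappa)/(2\pi)$. If $\kappa<\infty$, then $\Lambda\to\infty$ and so $t=o(d)$.

### 6.1 Upper bounds

By Lemma 7 below, the set $\mathcal C$ of Section 2 contains $w^*$ with probability $1-o(1)$. Any two of its members satisfy $\Delta\le\delta$, so Proposition 1 applies. If $3\le t\le d/2$, parts (a) and (b) of the proposition place the directions of $\mathcal C$ in a cap of radius $\pi/4+o(1)$. This is the radius needed for Theorem 1(b) and for $\kappa=0$.

If $\kappa>0$, fix $a\in(0,\kappa)$. By the proposition, either the radius is $o(1)$, or all directions lie within angle $\operatorname{arccot}a$ of one vector $\pm e_i$. For $\kappa=\infty$, letting $a\to\infty$ gives radius $o(1)$. For $\kappa<\infty$, in the second case the directions also lie within $o(1)$ of a quarter circle starting at $\pm e_i$, and hence within $o(1)$ of an arc of length $\operatorname{arccot}a$. Letting $a\uparrow\kappa$ gives radius at most $\frac12\operatorname{arccot}\kappa+o(1)$.

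The vector $\hat w$ uses the features of only a fixed set of $o(n)$ items. So for a $1-o(1)$ fraction of the pairs, $U_i-U_j$ is independent of $\hat w$, and the pair is misordered with probability $\mathbb E\angle(\hat w,w^*)/\pi$. This proves the upper bounds in (a) and (b). A random ranking gives the upper bound in (c).

### 6.2 Lower bounds

Let $v=(0,1,\dots,1)/\sqrt{d-1}$. For $\ell>0$ with $t+\ell\le d/32$, define
$$\theta_\ell=\theta\Big(\frac{8(t+\ell)}d\Big)\ge1,\qquad\rho_\ell=\frac{\min\{\sqrt t,\sqrt{2\ell}\}\,\big(\sqrt{2t\log(ed/t)}+\sqrt{2\ell}\big)}{\theta_\ell\sqrt{d-1}}.$$
Call $x$ *$\ell$-typical* if all its selected coordinates have magnitude at least $\theta_\ell$ and $|\langle v,H_tx\rangle|\le\rho_\ell\theta_\ell$. By Lemma 6 below, $X$ is $\ell$-typical with probability at least $1-4e^{-\ell}$.

For $\rho_\ell<a<A$ and $r\ge1$, take
$$w=r(ae_1+v),\qquad w'=r(Ae_1+v).$$
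Let $x$ be $\ell$-typical. If coordinate 1 is not selected, then $p_w(x)=p_{w'}(x)$. If it is selected, both log-odds have the sign of $x_1$ and magnitude at least $r(a-\rho_\ell)\theta_\ell$. In either case,
$$|p_w(x)-p_{w'}(x)|\le e^{-r(a-\rho_\ell)\theta_\ell}.$$

Couple the two experiments through the same features, pairs and auxiliary randomness, generating each outcome from a common uniform variable. A union bound over the sampled pairs, or over all pairs, shows that every compared difference is $\ell$-typical except with probability $4Ne^{-\ell}$. When all outcomes agree, the estimator returns the same ranking in both experiments. The triangle inequality for $K$ and (1) then show that the larger of the two risks is at least
$$\frac{\operatorname{arccot}a-\operatorname{arccot}A}{2\pi}-2Ne^{-\ell}-\frac m2e^{-r(a-\rho_\ell)\theta_\ell}. \tag{6}$$
An adaptive procedure queries the same pairs in both experiments until the first disagreement. So (6) also holds for it, with $\binom n2$ in place of $N$.

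**Part (a).** There is nothing to prove if $\kappa=\infty$. Otherwise choose $\kappa<a_1<a$ and $\ell=a_1^2\Lambda$. Then $Ne^{-\ell}\to0$, and $\rho_\ell\to a_1$ by Lemma 6. Choose $r$ so that the last term of (6) tends to zero. Letting $a\downarrow\kappa$ and $A\to\infty$ gives
$$R\ge\frac{\operatorname{arccot}\kappa}{2\pi}-o(1). \tag{7}$$
This argument used only $\Lambda\to\infty$ and $\limsup L/\Lambda\le\kappa^2$, and did not need (2).

**Part (b).** The lower bound follows from Proposition 2, which is deduced from (6) in Section 7.

**Part (c).** Fix $k\ge2$ and let $h=\lfloor(d/k)^{1/(2k)}\rfloor$. Take disjoint blocks $B_1,\dots,B_k\subset[d]$ with $|B_l|=h^{2l}$. Let $v_l$ be the unit vector equal to $h^{-l}$ on $B_l$ and zero elsewhere. Put
$$w^{(i)}=r\Big(v_i+h^{-1/2}\sum_{l\ne i}v_l\Big),\qquad i\in[k].$$
Then $\angle(w^{(i)},v_i)=o(1)$. In every $w^{(i)}$, an entry in an earlier block is at least $\sqrt h$ times an entry in a later block.

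By Lemma 6 with $\ell=d/64$, the selected coordinates of all compared pairs have magnitudes in $[1,\sqrt h)$, except with probability $N(4e^{-d/64}+de^{-h/2})=o(1)$. Since $t\le2$, the sign of each log-odds is then decided by the earliest block containing a selected coordinate. The log-odds is zero if there is no such block. In both cases the sign does not depend on $i$. Thus for large enough $r$, all $k$ experiments can be coupled to produce identical data with probability $1-o(1)$.

For each pair of items, the rankings $\gamma_{v_1},\dots,\gamma_{v_k}$ give $k$ independent uniform signs $s_1,\dots,s_k$. Either ordering of the pair disagrees with at least a fraction $\frac12-\frac1{2k}|\sum_is_i|$ of them. The average of the $k$ risks is therefore at least $\frac12-\frac1{2\sqrt k}-o(1)$. Let $k\to\infty$. ∎

### 6.3 Lemmas used in the proof

**Lemma 6.** *If $t+\ell\le d/32$, then $X$ is $\ell$-typical with probability at least $1-4e^{-\ell}$, and $\rho_\ell\le C\sqrt{t\ell/d}$. In regime I or II, if $\Lambda\to\infty$ and $\ell=a^2\Lambda$ for a fixed $a>0$, then $\rho_\ell\to a$.*

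*Proof.* The number of coordinates with magnitude above $\theta_\ell$ is binomial with mean $8(t+\ell)$. By Chernoff's bound it is at least $t$, except with probability $e^{-\ell}$.

Next, with $y=2\log(d/t)$,
$$\mathbb E\|H_tX\|^2\le ty+d\,\mathbb E(G^2-y)_+\le ty+2de^{-y/2}=2t\log(ed/t).$$
The map $x\mapsto\|H_tx\|$ is a maximum of norms of projections, so it is 1-Lipschitz. Gaussian concentration gives $\|H_tX\|\le\sqrt{2t\log(ed/t)}+\sqrt{2\ell}$, except with probability $e^{-\ell}$.

The quantity $\sqrt{d-1}\,|\langle v,H_tX\rangle|$ is always at most $\sqrt t\,\|H_tX\|$. By Hoeffding's inequality given the magnitudes, it is at most $\sqrt{2\ell}\,\|H_tX\|$, except with probability $2e^{-\ell}$. This proves the first claim.

For the second, let $k=t+\ell$. Then $\theta_\ell\ge c\sqrt{\log(ed/k)}$, the sum in the numerator of $\rho_\ell$ is at most $2\sqrt{2k\log(ed/k)}$, and $k\min\{t,2\ell\}\le3t\ell$. These three bounds give $\rho_\ell\le C\sqrt{t\ell/d}$.

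Finally let $\ell=a^2\Lambda$. In regime II we have $\ell=o(t)$, $t=o(d)$ and $\theta_\ell^2\sim2\log(d/t)$. Hence $\rho_\ell^2\sim2t\ell/d=a^2$. In regime I, put $x=d/t^2\to\infty$. Then $\log(ed/t)=\log(ext)=o(x\log t)$, so $t\log(ed/t)=o(\ell)$. Also $\theta_\ell^2\sim2\log t$. Hence $\rho_\ell^2\sim t\ell/(d\log t)=a^2$. ∎

The last lemma must handle the reuse of items across comparisons. It relies on two published results.

- **Haussler (1995).** A class of $[0,1]$-valued functions with pseudo-dimension at most $V$ has $\epsilon$-packing number at most $e(V+1)(2e/\epsilon)^V$ in $L^1$ of any probability measure.
- **Nelson (1973).** Let $X,X'$ be independent standard Gaussian vectors and $T_\varrho f(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}X')$. If $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$, then $\|T_\varrho f(X)\|_{L^q}\le\|f(X)\|_{L^p}$.

**Lemma 7.** *Assume (2). There are a sequence $\delta=N^{-1+o(1)}$ and an estimator $\tilde w\in\mathcal W$, using the features of only a fixed set of $o(n)$ items, such that*
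$$\sup_{w^*\in\mathcal W}\mathbb P\big(\Delta(\tilde w,w^*)>\delta/4\big)\to0.$$

*Proof.* Let $k=\lceil dL^2\rceil=N^{o(1)}$. Fix $k$ disjoint groups of $n_0=\lfloor n/k^2\rfloor\ge N^{1/2-o(1)}$ items each. A sampled pair lies inside a given group with probability at least $1/(2k^4)$. By Chernoff's bound, with probability $1-o(1)$ every group receives at least $m_0=\lfloor N/(4k^4)\rfloor=N^{1-o(1)}$ comparisons. If this fails, return $e_1$. Otherwise keep the first $m_0$ comparisons in each group. Conditionally on which comparisons fall in which group, we obtain $k$ independent copies of the experiment with $n_0$ items and $m_0$ comparisons.

The class $\{p_w\}$ is a monotone transform of a $d$-dimensional space of functions, so its pseudo-dimension is at most $d$. By Haussler's bound, there is a set $\mathcal V\subset\mathcal W$ with $\log|\mathcal V|\le CdL$ such that every $w^*\in\mathcal W$ has some $w^\circ\in\mathcal V$ with $\mathbb E|p_{w^*}(X)-p_{w^\circ}(X)|\le N^{-2}$. Let $\tilde w$ maximize the likelihood of the retained outcomes over $\mathcal V$. There are at most $N$ such outcomes. At a cost of $1/N$ in total variation, we may assume that they are generated by $w^\circ$.

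Fix $\eta\in(0,1/2)$ and $w\in\mathcal V$ with $\Delta:=\Delta(w,w^\circ)\ge N^{-1+2\eta}$. Let $f=(p_w-p_{w^\circ})^2$, an even function with values in $[0,1]$. Let $W$ be the sum of $f(U_i-U_j)$ over the retained comparisons of one group. The Hellinger affinity of Bernoulli laws with means $p,p'$ is at most $e^{-(p-p')^2/2}$. Markov's inequality for the square root of the likelihood ratio therefore gives
$$\mathbb P(\tilde w=w)\le\big(\mathbb Ee^{-W/2}\big)^k. \tag{8}$$

We show that $W\to\infty$ in probability, uniformly in $w$ and $w^\circ$. Put $g(u)=\mathbb Ef(u-U_2)$. Nelson's inequality with $\varrho^2=1/2$, $p=1+\eta$ and $q=1+2\eta$ gives
$$\mathbb E\,g(U_1)^{1+2\eta}\le\Delta^{1+\eta/(1+\eta)}.$$
With $\tau=4^{1/(2\eta)}\Delta^{1/(2+2\eta)}$, it follows that $\mathbb E[g(U_1)\mathbf 1\{g(U_1)>\tau\}]\le\Delta/4$. Let $W'\le W$ keep only the terms in which both items have $g\le\tau$. Then $\mathbb EW'\ge m_0\Delta/2\to\infty$.

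Two sampled pairs coincide with probability $1/\binom{n_0}2$, and then the product of their terms in $W'$ has mean at most $\Delta$. They share exactly one item with probability at most $4/n_0$, and then that mean is at most $\mathbb E[g(U_1)^2\mathbf 1\{g(U_1)\le\tau\}]\le\tau\Delta$. Otherwise the terms are independent. Hence
$$\frac{\operatorname{Var}W'}{(\mathbb EW')^2}\le\frac4{m_0\Delta}+\frac4{\binom{n_0}2\Delta}+\frac{16\tau}{n_0\Delta}\to0,$$
where we used $\tau/\Delta\le4^{1/(2\eta)}N^{1/(2+2\eta)}=o(n_0)$. Chebyshev's inequality shows that $W\to\infty$ in probability.

For large $d$, the right side of (8) is thus at most $2^{-k}$, and $|\mathcal V|2^{-k}\to0$. So $\Delta(\tilde w,w^*)\le4N^{-1+2\eta}$ with probability $1-o(1)$, uniformly in $w^*$. Letting $\eta\to0$ slowly enough defines $\delta$. ∎

## 7 Proofs of Proposition 2, Corollary 1.1 and Proposition 3

**Proof of Proposition 2.** Let $\ell=\log(dN)\ge1$. If $t\ell>d/64$, the claim is trivial for $C\ge2$. Otherwise $t+\ell\le2t\ell\le d/32$. In (6), let $r\to\infty$, and then $a\downarrow\rho_\ell$ and $A\to\infty$. This gives
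$$R\ge\frac{\operatorname{arccot}\rho_\ell}{2\pi}-\frac2d\ge\frac14-\frac{\rho_\ell}{2\pi}-\frac2d.$$
Now use $\rho_\ell\le C\sqrt{t\ell/d}$. The adaptive case is identical, with $\binom n2$ in place of $N$. ∎

**Proof of Corollary 1.1.** In the first statement, $\Lambda/\log d\to\infty$. If $\kappa<\cot(2\pi\epsilon)$, then (7) rules out every $m\le e^{\kappa^2\Lambda}$, whatever $n$ is. If $\kappa>\cot(2\pi\epsilon)$, then $n=m=\lceil e^{\kappa^2\Lambda}\rceil$ suffices by Theorem 1(a).

For the second statement, suppose first that $t=o(d/\log d)$ along a subsequence. Along it, Proposition 2 gives $R\ge1/4-o(1)$ for every polynomially bounded $m$. Suppose instead that $t=\Omega(d/\log d)$ and that $m_\epsilon$ is not polynomially bounded. Along a subsequence, $n=m=m_\epsilon-1$ then satisfies (2), while $\Lambda=O(\log d)$. Theorem 1(a) gives $R\to0$, contradicting the definition of $m_\epsilon$. ∎

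**Proof of Proposition 3.** Choose $0<a<A$ with $\operatorname{arccot}a-\operatorname{arccot}A>2\pi\epsilon$. Use the vectors $w,w'$ of Section 6.2 with
$$\ell=(2\beta+2)\log d,\qquad r=\frac b{2A\sqrt{2\ell}}.$$
For large $d$ we have $r\ge1$, $\theta_\ell\ge\sqrt{\alpha\log d}$, and, by Lemma 6, $\rho_\ell\le a/2$.

Except with probability $\binom n2(4+d)e^{-\ell}\le1/d$, every difference $U_i-U_j$ is $\ell$-typical and has all coordinates bounded by $\sqrt{2\ell}$ in magnitude. On this event the two vectors favor the same item in every pair, and both have $b^*\le r(A+\rho_\ell)\sqrt{2\ell}\le b$.

Finally, $r(a-\rho_\ell)\theta_\ell\ge2cb$ with $c=a\sqrt\alpha/(16A\sqrt{\beta+1})$. For $m\le e^{cb}$, both error terms in the adaptive form of (6) tend to zero. The larger of the two risks therefore exceeds $\epsilon$ for large $d$. ∎
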